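# DISCOUNTED REGRET WITH AN UNKNOWN DISCOUNT: A SHORT PROOF OF THE PREFIX–ENDPOINT RATES BY FIXED SHARE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In strongly convex online optimization, a learner that is not told the evaluation discount pays an additive price over the known-discount benchmark. Anonymous (2027) showed that over $N$ rounds this price is $\Theta(\log N)$ if every prefix is evaluated and $\Theta(\log\log N)$ if only the last round is, and that one subgradient per round suffices. We prove this result, with better constants, from three short lemmas.

The upper bounds come from fixed share over gradient-descent experts. They need no compensation coefficient, forgetting potential, delayed activation or grid-to-continuum transfer, and one trajectory satisfies all of them. The lower bounds come from one inequality: the price is at least a constant times the logarithm of the number of disjoint blocks that the evaluator can test, up to an additive constant.

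## 1 INTRODUCTION

A forecaster's record is often scored with exponentially fading weights, and the rate of fading may be chosen long after the forecasts were made. The forecaster then needs the discounted regret $R_T^\lambda(u)=\sum_{t\le T}\lambda^{T-t}(f_t(x_t)-f_t(u))$ to be small for all $\lambda\in(0,1)$ at once.

Anonymous (2027), called the *source paper* below, determined the cost of this requirement for strongly convex losses. Its Theorem 1 gives one-gradient algorithms that keep the leading constant of the known-discount bound. Its Theorems 2 and 3 show that their additive excess has the optimal order, which is $\log N$ over all prefixes and $\log\log N$ at a fixed endpoint.

Three features make that proof long. First, the aggregator is modified to cancel a surplus in the surrogate gradient. Second, each expert's weight forgets at its own rate, so bounds are proved on a grid and then transferred to other discounts. Third, the two protocols are treated separately, with different activation schedules in the upper bound and different constructions in the lower bound.

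Our main observation is a monotonicity. Gradient descent with steps $\eta_t$, analysed directly at the evaluated discount, leaves the term
$$\sum_{t\le T}\lambda^{T-t}(1-\eta_t)\,r_t,$$
where $r_t$ is the master's surrogate regret to that expert. The whole coefficient $\lambda^{T-t}(1-\eta_t)$ is nondecreasing in $t$. The term is therefore an average of undiscounted suffix sums $r_s+\dots+r_T$, which fixed share controls. Neither factor of the coefficient has to multiply the losses in the algorithm, and the protocol affects only the prior on the starting time $s$. Table 1 lists what this removes.

**Table 1: The two proofs compared.** Numbers in the middle column refer to the source paper.

| Step | Source paper | This paper |
|---|---|---|
| Surrogate surplus | compensated prediction and potential (Lemmas 4–6) | part of a monotone weight |
| Discounts off the grid | signed transfer, Lipschitz estimate (Lemmas 7, 8) | no separate step |
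| Fixed endpoint | countdown and truncation (Lemmas 18, 21) | one term in the prior |
| Algorithms | three variants and a hybrid | one |
| Lower bounds | four proofs, via Lemmas 9–11 and Theorems 7, 9 | one lemma, two lists of blocks |

The results are as follows.

- One algorithm, with one subgradient and $\lceil\log_2N\rceil+1$ projections per round, improves all the bounds of the source paper's Theorems 1 and 6 simultaneously (Theorem 1).
- Both matching lower bounds hold for randomized full-feedback algorithms, including after subtraction of the true minimax value on the steady-state set (Theorem 2).
- The same tools give a brief proof of the original bounds for the original algorithm, Sharp-BDF (Proposition 1). The two theorems do not depend on this.

## 2 RELATED WORK

### 2.1 Curvature, Surrogates, and the Benchmark

Logarithmic regret under strong convexity is due to Hazan et al. (2007), and the step size for a known discount appears in Yuan & Lamperski (2020). Running many experts on quadratic surrogates built from one gradient follows MetaGrad (van Erven & Koolen, 2016). From the source paper we take the problem, the benchmark, the dyadic grid, and the idea of expanding the squared surrogate gradient exactly.

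### 2.2 Fixed Share and Monotone Weights

Fixed share is due to Herbster & Warmuth (1998). Adamskiy et al. (2012) identify its variable-rate form with a mixture of specialists that wake at different times, which is the view used here. Our linear weight update is Prod (Cesa-Bianchi et al., 2007) in the mass-conserving form of Gaillard et al. (2014). Choosing a prior that dominates a family of distributions pointwise goes back to Shtarkov (1987).

Cesa-Bianchi et al. (2012) showed that fixed share handles monotone discounts in the expert setting. S. Yang et al. (2026) write discounted regret as a convex combination of suffix regrets. For strongly convex losses they obtain $O(\log N\,(1+\log\frac1{1-\lambda}))$ with $O(\log N)$ experts, or $O(q\log N)$ with $O(qN^{1/q})$ experts. Inserting worst-case interval bounds in this way cannot give $\log\log N$, because an interval of length $\tau$ already costs order $\log\tau$ (Abernethy et al., 2008). We apply the decomposition only to the regret against an expert, after the surrogate surplus has been absorbed into the weights.

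### 2.3 Unknown Discounts and Lower Bounds

W. Yang et al. (2026) treat an unknown discount for general convex losses. The separation between the two protocols is due to the source paper. Our lower bound keeps the mechanism of its endpoint argument, which biases a block of low null energy and uses a second-moment change of measure. The simplification is to let the evaluation time vary and to choose the bias from the number and length of the blocks alone. The separate prefix construction and the case distinctions on the algorithm's excess then disappear.

## 3 THE UNKNOWN-DISCOUNT PROBLEM

### 3.1 Notation

Let $\mathcal X$ be a nonempty compact convex subset of a Euclidean space, with diameter $D$ and projection $\Pi_{\mathcal X}$. Logarithms are natural unless marked, and intervals of rounds contain only integers. For $\lambda\in(0,1)$ and $T\le N$, put
$$S_t(\lambda)=\sum_{s=1}^t\lambda^{t-s},\qquad K_T(\lambda)=\sum_{t=1}^T\frac{\lambda^{T-t}}{S_t(\lambda)},\qquad H_\lambda=\min\Big\{N,\frac1{1-\lambda}\Big\}.$$

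The grid is $\delta_i=\min\{2^i/N,1\}$ for $0\le i\le M=\lceil\log_2N\rceil$. Let $\kappa_i=1+\min\{i,M-i\}$. The least index with $\delta_i\ge1-\lambda$ is $i(\lambda)=\lceil\log_2(N/H_\lambda)\rceil$. By minimality, $i=i(\lambda)$ satisfies
$$1-\lambda\le\delta_i=1/N\quad\text{if }i=0,\qquad\qquad \delta_i/2<1-\lambda\le\delta_i\quad\text{if }i\ge1.\tag{1}$$

### 3.2 Task and Evaluation Protocols

In round $t$ the learner plays $x_t\in\mathcal X$ and then receives feedback about $f_t$. With $G$ and $\mu$ as in Assumption 1 below, the benchmark is $B_T^{\rm or}(\lambda)=\frac{G^2}{2\mu}K_T(\lambda)$.

The price of adaptation is measured on $\mathcal X=[-G/(2\mu),G/(2\mu)]$. For an algorithm $A$, let
$$\Delta_N^{\rm P}(A)=\sup\Big[\tfrac{\mu}{G^2}\mathbb E_AR_T^\lambda(u)-\tfrac12K_T(\lambda)\Big]_+ .$$
The supremum is over deterministic loss sequences satisfying Assumption 1, $u\in\mathcal X$, $\lambda\in(0,1)$ and $T\le N$. Fixing $T=N$ defines $\Delta_N^{\rm E}(A)$.

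Let $\mathcal V_T(\lambda)$ be the minimax value of $\frac{\mu}{G^2}\mathbb E_AR_T^\lambda(u)$ when $\lambda$ is known and feedback is full. Define $\Gamma_N^{\rm P}(A)$ and $\Gamma_N^{\rm E}(A)$ in the same way as the $\Delta$'s, but subtract $\mathcal V_T(\lambda)$ in place of $\frac12K_T(\lambda)$ and keep only the steady-state pairs, those with $K_T(\lambda)\le2$. A star denotes the infimum over possibly randomized algorithms.

### 3.3 Assumptions

**Assumption 1 (Curvature).** For every $t$ and $x\in\mathcal X$, the oracle vector $g_t(x)$ has norm at most $G$, and
$$f_t(y)\ge f_t(x)+\langle g_t(x),y-x\rangle+\tfrac\mu2\|y-x\|^2\qquad\text{for all }y\in\mathcal X.\tag{2}$$

**Assumption 2 (Information).** The learner knows $N$, $G>0$, $\mu>0$ and a point $x_\circ\in\mathcal X$, but not $\lambda$. Under *one-gradient feedback* it observes only $g_t=g_t(x_t)$. Under *full feedback* it observes $f_t$ and its oracle everywhere.

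These are the hypotheses of the source paper. Replacing $x$, $f_t$, $g_t$ by $\mu x/G$, $\mu f_t/G^2$, $g_t/G$ reduces to $G=\mu=1$. **The algorithms, lemmas and proofs use these units.**

## 4 ALGORITHM: FIXED SHARE WITH ONE GRADIENT

Define the surrogate $\ell_t(z)=\langle g_t,z-x_t\rangle+\frac12\|z-x_t\|^2$. By (2), $f_t(x_t)-f_t(u)\le-\ell_t(u)$. Expert $i$ runs projected gradient descent on $\ell_t$ with step $\eta_{t,i}$ and receives fresh weight $\pi_{t,i}$ in round $t$, where
$$\eta_{t,i}=\delta_i+\frac{1-\delta_i}{t},\qquad \pi_{t,i}=\frac1{\kappa_i^2}\Big(\frac2{t^2}+\frac1N+\delta_i\big(1-\tfrac{\delta_i}2\big)^{N-t}\Big).$$
The three terms of the prior pay, in order, for the decay of the step size, for an arbitrary endpoint, and for the endpoint $N$. Each value of $\kappa_i$ occurs at most twice and $\sum_{j\ge1}j^{-2}\le2$, so
$$\sum_{i=0}^M\sum_{t=1}^N\pi_{t,i}\le4\,(4+1+2)=28.\tag{3}$$

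**Algorithm 1.** Set $q_{0,i}=0$ and $z_{1,i}=x_\circ$ for $0\le i\le M$. In round $t=1,\dots,N$:

1. Set $v_{t,i}=q_{t-1,i}+\pi_{t,i}$ for all $i$.
2. Play $x_t=\sum_iv_{t,i}z_{t,i}\big/\sum_iv_{t,i}$ and observe $g_t$.
3. Set $q_{t,i}=v_{t,i}\big(1-\langle g_t,z_{t,i}-x_t\rangle\big)$ for all $i$.
4. Set $z_{t+1,i}=\Pi_{\mathcal X}\big(z_{t,i}-\eta_{t,i}(g_t+z_{t,i}-x_t)\big)$ for all $i$.

A round uses one subgradient, no function values and $M+1$ projections. Inequality (8) below shows that the weights stay positive.

## 5 MAIN RESULTS

Appendix A states the three lemmas, and Appendices B–D contain all proofs. No result of the source paper is assumed.

### 5.1 One Trajectory for Both Protocols

**Theorem 1.** *Under Assumption 1, on every loss path, Algorithm 1 satisfies the following for all $T\le N$, $\lambda\in(0,1)$ and $u\in\mathcal X$, with $i=i(\lambda)$:*
$$R_T^\lambda(u)\le\min\Big\{GD\,S_T(\lambda),\ \ B_T^{\rm or}(\lambda)+\frac{G^2}{\mu}\Big[5+2\log\kappa_i+\mathbf 1\{T<N\}\log\frac N{H_\lambda}\Big]\Big\}.\tag{4}$$

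Theorem 1 of the source paper has the same form, with the bracket replaced by one of
$$\begin{aligned}
A^{\rm P}&=\tfrac12+8\log(3/p_i)&&(T\le N),\\
A^{\rm E}&=2+8\log\big((M+1)(2+8\log(eN))\big)&&(T=N),\\
A^{\rm loc}&=2+8\log\tfrac{57}2+24\log(2+\log_2H_\lambda)&&(T=N).
\end{aligned}\tag{5}$$
Here $p$ is the probability vector with $p_j\propto2^{-j}(j+1)^{-2}$, and each line uses its own algorithm. The bracket in (4) is smaller than each of them, because $8\log3>5$ and
$$\kappa_i^2\,N/H_\lambda\le(i+1)^22^i\le1/p_i,\qquad \kappa_i\le M-i+1\le2+\log_2H_\lambda .\tag{6}$$

For the same reason, at $T=N$ it is smaller than the hybrid term $\min\{\frac12+8\log\frac{22}{p_i},\,2+8\log\frac{22}{\hat p_i}\}$ of that paper's Theorem 6, where $\hat p_j\propto(M-j+1)^{-3}$. In particular, the endpoint excess is bounded whenever $H_\lambda$ or $N/H_\lambda$ is bounded.

### 5.2 Lower Bounds: the Price Counts Disjoint Blocks

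**Theorem 2.** *For every $N\ge2$, under either feedback model,*
$$\frac{\log N}{2048}-2\ \le\ \Delta_N^{\rm P,\star},\ \Gamma_N^{\rm P,\star}\ \le\ 8\log(eN),$$
$$\frac{\log\log N}{512}-2\ \le\ \Delta_N^{\rm E,\star},\ \Gamma_N^{\rm E,\star}\ \le\ 8\log(e+\log N).$$
*Hence the prefix price is $\Theta(\log N)$ and the endpoint price is $\Theta(\log\log N)$.*

The first lower bound exceeds $(\log N)/16384$ when $\log N\ge16384$. The second exceeds $(\log\log N)/2048$ when $\log\log N\ge8192$. Theorem 2 therefore contains Theorems 2, 3, 10 and 11 and Corollary 1 of the source paper, including their constants.

Both orders come from Lemma 3, by which $k$ disjoint testable blocks cost order $\log k$. Moving the endpoint supplies polynomially many blocks, while changing only the discount supplies logarithmically many.

### 5.3 The Original Update

Algorithm 1 differs from Sharp-BDF, the algorithm named in the source paper's Theorem 1. For completeness we also prove that statement as written. Appendix D recalls the algorithm.

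**Proposition 1.** *The prefix, endpoint and scale-local variants of Sharp-BDF satisfy (4) with the bracket replaced by $A^{\rm P}$, $A^{\rm E}$ and $A^{\rm loc}$ respectively, for the values of $T$ listed in (5). Moreover $A^{\rm E}\le50\log(e+\log N)$.*

## 6 CONCLUSION

The sharp rates for an unknown discount follow from gradient descent, fixed share and one change of measure. The upper bound is the logarithm of the prior mass needed to cover the possible starting times. The lower bound is the logarithm of the number of disjoint blocks that can be tested. We have not revisited the source paper's supplementary results on the constant-factor tightness of the benchmark and on allocation across scales (its Theorems 5, 8 and 9), which the proofs here do not need.

## A THE THREE LEMMAS

**Lemma 1 (One expert).** *Let $\eta_t\in(0,1]$ satisfy $\eta_1=1$ and $1/\eta_t-1\le\lambda/\eta_{t-1}$ for $t\ge2$. For any plays $x_t\in\mathcal X$, let $z_1\in\mathcal X$, $z_{t+1}=\Pi_{\mathcal X}(z_t-\eta_t\nabla\ell_t(z_t))$ and $r_t=-\ell_t(z_t)$. Then for all $T$ and $u\in\mathcal X$,*
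$$R_T^\lambda(u)\le\frac12\sum_{t=1}^T\lambda^{T-t}\eta_t+\sum_{t=1}^T\lambda^{T-t}(1-\eta_t)\,r_t.\tag{7}$$

**Lemma 2 (Monotone weights).** *Run Algorithm 1, fix $i$ and $T\le N$, and let $r_t=-\ell_t(z_{t,i})$. If $0=w_0\le w_1\le\dots\le w_T\le1$ and $w_t-w_{t-1}\le C\pi_{t,i}$ for all $t\le T$, then*
$$\sum_{t=1}^Tw_tr_t\le\log(1+28C).$$

For the last lemma, $\mathcal X=[-\frac12,\frac12]$. A *test* is a pair $(T,m)$ of positive integers with $2m\le T\le N$. Its *discount* is $\lambda=1-\frac1{4m}$ and its *block* is $(T-2m,\,T-m]$. An algorithm *passes at level* $\beta$ if $\mathbb E_AR_T^\lambda(u)\le\beta$ for all $u\in\mathcal X$ and all deterministic loss sequences satisfying Assumption 1.

**Lemma 3 (Disjoint blocks).** *Suppose a randomized full-feedback algorithm passes, at level $\beta$, a test $(N,n)$ and $k\ge1$ tests $(T_j,m_j)$. Suppose the blocks of these $k$ tests are pairwise disjoint subsets of $(N-2n,N]$, and every $m_j\ge\log k$. Then $\beta\ge\frac1{512}\log\frac k{64}$.*

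## B PROOFS FOR SECTION 5.1

*Proof of Lemma 1.* Put $d_t=\frac12\|z_t-u\|^2$ and $h_t=\nabla\ell_t(z_t)=g_t+z_t-x_t$. Expanding squares gives
$$-\ell_t(u)=r_t+\langle h_t,z_t-u\rangle-d_t,\qquad \|h_t\|^2=\|g_t\|^2-2r_t\le1-2r_t .$$
Projection does not increase the distance to $u$, so $\langle h_t,z_t-u\rangle\le(d_t-d_{t+1})/\eta_t+\eta_t\|h_t\|^2/2$. Hence
$$f_t(x_t)-f_t(u)\le-\ell_t(u)\le\frac{\eta_t}2+(1-\eta_t)r_t+\Big(\frac1{\eta_t}-1\Big)d_t-\frac{d_{t+1}}{\eta_t}.$$
Multiply by $\lambda^{T-t}$ and sum. The coefficient of $d_1$ is zero and that of $d_{T+1}$ is negative. For $2\le t\le T$, the coefficient of $d_t$ is $\lambda^{T-t}(1/\eta_t-1-\lambda/\eta_{t-1})\le0$. ∎

*Proof of Lemma 2.* We first show that, whenever $x_t,z\in\mathcal X$,
$$e^{-\ell_t(z)}\le1-\langle g_t,z-x_t\rangle.\tag{8}$$
Let $a=\langle g_t,z-x_t\rangle$ and $\rho=\|z-x_t\|$, so that $|a|\le\rho$. Adding (2) at $x_t$ and at $z$ gives $a\le\rho(1-\rho)\le\frac14$. If $a>0$, multiplying the two bounds on $a$ gives $a^2\le\rho^2(1-\rho)\le\rho^2(1-a)$. For either sign of $a$, therefore,
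$$-\log(1-a)-a=\int_0^a\frac{s\,ds}{1-s}\le\frac{a^2}{2(1-[a]_+)}\le\frac{\rho^2}2,$$
which is (8).

By (8) and induction, the weights are positive, $x_t\in\mathcal X$, and $q_{t,i}\ge(q_{t-1,i}+\pi_{t,i})e^{r_t}$. The choice of $x_t$ gives $\sum_jq_{t,j}=\sum_jv_{t,j}$, so the total weight equals the prior mass added so far. Unrolling the recursion and using (3),
$$\sum_{s=1}^T\pi_{s,i}\,e^{r_s+\dots+r_T}\le q_{T,i}\le28 .$$
Now $\sum_tw_tr_t=\sum_s(w_s-w_{s-1})(r_s+\dots+r_T)$. The increments $w_s-w_{s-1}$, together with $1-w_T$, form a probability vector. Jensen's inequality gives
$$\exp\Big(\sum_{t=1}^Tw_tr_t\Big)\le1-w_T+\sum_{s=1}^T(w_s-w_{s-1})\,e^{r_s+\dots+r_T}\le1+28C.\qquad∎$$

*Proof of Theorem 1.* The first bound in (4) follows from $f_t(x_t)-f_t(u)\le\langle g_t,x_t-u\rangle\le GD$.

For the second, write $\delta=\delta_i$ and $\eta_t=\eta_{t,i}$. We have $1-\eta_t=(1-\delta)(1-1/t)$, and $t\eta_t$ is increasing. So $\eta_1=1$, and for $t\ge2$,
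$$\frac1{\eta_t}-1=\frac{(1-\delta)(t-1)}{t\eta_t}\le\frac{1-\delta}{\eta_{t-1}}\le\frac\lambda{\eta_{t-1}} .$$
Thus Lemma 1 applies to expert $i$. Since $S_T(\lambda)\le H_\lambda$, (1) gives $\delta S_T(\lambda)\le2$. With $\eta_t\le1/t+\delta$ and $S_t(\lambda)\le t$, the first term of (7) satisfies
$$\frac12\sum_{t=1}^T\lambda^{T-t}\eta_t\le\frac12K_T(\lambda)+1.\tag{9}$$

The second term has weights $w_t=(1-\delta)\lambda^{T-t}(1-1/t)$ for $t\ge1$. They are nondecreasing, lie in $[0,1]$, and start at $w_1=0$. For $t\ge2$,
$$w_t-w_{t-1}\le\frac1{t(t-1)}+(1-\lambda)\lambda^{T-t}\le\frac2{t^2}+(1-\lambda)\lambda^{T-t}.$$
We compare this with the prior.

- For any $T$, the last term is at most $1/H_\lambda$. Lemma 2 applies with $C=\kappa_i^2N/H_\lambda$.
- For $T=N$, by (1) the last term is at most $1/N$ if $i=0$, and at most $\delta(1-\delta/2)^{N-t}$ if $i\ge1$. Lemma 2 applies with $C=\kappa_i^2$.

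In both cases $C\ge1$, so $R_T^\lambda(u)\le\frac12K_T(\lambda)+1+\log29+\log C$. Finally, $1+\log29<5$. ∎

## C PROOFS FOR SECTION 5.2

*Proof of Lemma 3.* Use the losses $f_t(x)=\frac12(x-Y_t/2)^2$ with independent labels $Y_t\in\{-1,1\}$ of means $\theta_t$. Every realization satisfies Assumption 1, so the guarantees may be averaged over the labels. Write $x_t=Z_t/2$ and $u=\nu/2$. Since $Y_t$ is independent of $Z_t$,
$$8\,\mathbb E[f_t(x_t)-f_t(u)]=\mathbb EZ_t^2-2\theta_t\mathbb EZ_t+2\theta_t\nu-\nu^2.\tag{10}$$
In a test $(T,m)$ the weights $\lambda^{T-t}$ sum to at most $4m$. By Bernoulli's inequality, each of the last $2m$ weights is at least $\frac12$.

Let $\mathbb P_0$ have all means zero. The test $(N,n)$ with $\nu=0$ gives $\sum_{t>N-2n}\mathbb E_0Z_t^2\le16\beta$. In particular $\beta\ge0$, so we may assume $k>64$. By disjointness, one of the $k$ tests, say $(T,m)$ with block $I$, has
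$$\sum_{t\in I}\mathbb E_0Z_t^2\le16\beta/k .$$

Put $b=\log(k/64)$ and $\varepsilon=\sqrt{b/m}\in(0,1)$. Let $\mathbb P_1$ have mean $\varepsilon$ on $I$ and zero elsewhere, and take $\nu=\varepsilon/8$. Sum (10) with the weights of this test and drop the terms $\mathbb E_1Z_t^2$:
$$8\beta\ \ge\ m\varepsilon\nu-4m\nu^2-2\varepsilon\sum_{t\in I}\mathbb E_1|Z_t|\ =\ \frac b{16}-2\varepsilon\sum_{t\in I}\mathbb E_1|Z_t|.$$

The algorithm's seed has the same law under both measures. The likelihood ratio is therefore $L=\prod_{t\in I}(1+\varepsilon Y_t)$, and $\mathbb E_0L^2=(1+\varepsilon^2)^m\le e^b=k/64$. By the AM–GM inequality,
$$2\varepsilon\sum_{t\in I}\mathbb E_1|Z_t|=\sum_{t\in I}\mathbb E_0\big[2\varepsilon L|Z_t|\big]\le\sum_{t\in I}\mathbb E_0\Big[\frac k2Z_t^2+\frac{2\varepsilon^2}kL^2\Big]\le8\beta+\frac b{32}.$$
The last two displays give $16\beta\ge b/32$. ∎

*Proof of Theorem 2.* We first note that $0\le\mathcal V_T(\lambda)\le\frac12K_T(\lambda)$. For the left inequality take $f_t(x)=x^2/2$ and $u=0$. For the right, apply Lemma 1 with $\eta_t=1/S_t(\lambda)$ and $x_t=z_t$, so that $r_t=0$.

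*Upper bounds.* Algorithm 1 is allowed in both feedback models. On steady-state pairs, subtracting $\mathcal V_T$ instead of $\frac12K_T$ adds at most $1$. Also $\kappa_i\le1+M/2\le e+\log N$. By Theorem 1, both endpoint quantities are at most
$$6+2\log(e+\log N)\le8\log(e+\log N),$$
and both prefix quantities are at most $6+2\log(e+\log N)+\log N\le8\log(eN)$.

*Lower bounds.* These are trivial unless $\log N\ge4096$, which we assume. Put $J=\lfloor(\log_2N-5)/4\rfloor$ and $n=4^J$. Then $32n^2\le N$ and $J\ge(\log_2N-9)/4\ge\frac14\log N$. Use the test $(N,n)$ together with one of the lists
$$\begin{aligned}
&\text{protocol P:}&&(N-j2^J,\ 2^J),&&0\le j<2^J,&&k=2^J;\\
&\text{protocol E:}&&(N,\ 2^{J+j}),&&1\le j\le J,&&k=J.
\end{aligned}$$
In each list the blocks are disjoint subsets of $(N-2n,N]$, and every $m\ge2^J\ge\log k$.

All these tests are steady-state pairs. Indeed, $1=(1-\lambda)S_t(\lambda)+\lambda^t$ gives $1/S_t(\lambda)\le1-\lambda+\lambda^t$. Each test has $m\le n$ and $T\ge N-n\ge(4m)^2$, so
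$$K_T(\lambda)\le1+T\lambda^T\le1+Te^{-\sqrt T}\le1+4e^{-2}<2 .$$
An algorithm whose excess $\Delta$ or $\Gamma$ in the given protocol equals $\xi$ therefore passes these tests at level $1+\xi$. Lemma 3 gives
$$\text{P:}\quad1+\xi\ge\frac{(J-6)\log2}{512}\ge\frac{\log N-33\log2}{2048},\qquad\quad\text{E:}\quad1+\xi\ge\frac{\log\log N-\log256}{512}.$$
These imply the stated bounds under full feedback, and hence under one-gradient feedback. ∎

## D PROOF FOR SECTION 5.3

Sharp-BDF (Anonymous, 2027) is specified by a probability vector $\bar p$ and lengths $m_j\le N$. Put $\gamma_j=1-\delta_j$. Expert $j$ is active in the last $m_j$ rounds. Until then it stays at $x_\circ$ with weight $q_{t,j}=\bar p_j$. In its $s$-th active round it takes a projected gradient step on $\ell_t$ of size $\eta_{t,j}=1/S_s(\gamma_j)$, where $S_s(0)=1$. With $c_{t,j}=1-\eta_{t,j}$, the active weights follow
$$v_{t,j}=\bar p_j^{\,\delta_j}q_{t-1,j}^{\gamma_j},\qquad q_{t,j}=v_{t,j}\exp\big(-c_{t,j}\ell_t(z_{t,j})/4\big).$$
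The play $x_t$ is the average of the active $z_{t,j}$ with weights $v_{t,j}c_{t,j}$, or $x_\circ$ if these all vanish.

The prefix variant has $m_j=N$ and $\bar p=p$. The other two have $m_j=\min\{N,\lceil8\delta_j^{-1}\log(e/\delta_j)\rceil\}$, with $\bar p$ uniform (endpoint) or $\bar p=\hat p$ (scale-local).

The weight accounting below follows the source paper. Lemma 1 replaces its transfer of the expert's regret from the grid.

*Proof of Proposition 1.* The bound $GD\,S_T(\lambda)$ holds as before. Let $i=i(\lambda)$, drop this index, and put $r_t=-\ell_t(z_t)$. Since $\gamma\le\lambda$, Lemma 1 applies on the active rounds of expert $i$.

*The second term of (7).* With $a=\langle g_t,z-x_t\rangle$ and $c\in[0,1]$, inequality (8) and concavity give $e^{-c\ell_t(z)/4}\le(1-a)^{c/4}\le1-ca/4$. By the choice of $x_t$, the loss update therefore does not increase the total weight. Also $v_{t,j}\le q_{t-1,j}+\delta_j\bar p_j$ by AM–GM. So the total weight never exceeds $Q=1+\sum_j\bar p_j\delta_jm_j$.

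The quantity $\Phi_t=4\log(q_t/\bar p_i)$ vanishes before activation and is at most $4\log(Q/\bar p_i)$. In active rounds, $c_tr_t=\Phi_t-\gamma\Phi_{t-1}$. By (1), $0\le(\lambda-\gamma)S_T(\lambda)\le1$. Hence
$$\sum_{t\le T\text{ active}}\lambda^{T-t}c_tr_t=\Phi_T+(\lambda-\gamma)\sum_{t<T}\lambda^{T-1-t}\Phi_t\le8\log(Q/\bar p_i).$$

*The remaining terms.* We use $1/S_s(\gamma)=\delta+\gamma^s/S_s(\gamma)\le\delta+\min\{1/s,\lambda^s\}$. If $m=N$, this gives (9).

If $m<N$, then $T=N$ and $i\ge1$, and the first term of (7) is at most $1+m\lambda^m/2$. Each inactive round has regret at most $-\ell_t(u)\le\frac12$. These rounds have total weight at most $\lambda^m/(1-\lambda)\le2\lambda^m/\delta\le m\lambda^m$. The two contributions sum to at most $1+m\lambda^m\le2$, because
$$m\lambda^m\le me^{-\delta m/2}\le(4/\delta)e^{-\delta m/4}\le(4/\delta)(\delta/e)^2\le1 .$$
The excess over $\frac12K_T(\lambda)$ is thus at most $1+8\log(Q/\bar p_i)$ for the prefix variant, and at most $2+8\log(Q/\bar p_i)$ for the other two.

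*The constants.* For the prefix variant, $Q\le1+\sum_{j\ge1}j^{-2}<2.7$, and $1+8\log2.7<\frac12+8\log3$. This gives $A^{\rm P}$. For the other two,
$$\delta_jm_j\le1+8\log(e/\delta_j)\le\min\{1+8\log(eN),\ 9(M-j+1)\}.$$
The uniform prior therefore has $Q\le2+8\log(eN)$, which gives $A^{\rm E}$. The prior $\hat p$ has $Q\le19$ and $1/\hat p_i\le\frac32(M-i+1)^3$, which with (6) gives $A^{\rm loc}$. Finally, $(M+1)(2+8\log(eN))\le20\log^2(eN)$, so $A^{\rm E}\le26+16\log(1+\log N)\le50\log(e+\log N)$. ∎
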